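# Exact Adaptive MCMC Without Diminishing Adaptation: A Classification Of The Accept/Reject Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adaptive Metropolis algorithms which choose each proposal from the past acceptances and rejections by a fixed rule, so that the adaptation need never diminish. We give a necessary and sufficient condition for such a rule to sample every target exactly. The condition involves neither the target nor the proposals, and it is decidable when the rule has finite memory. A rule which satisfies it is exact for general Metropolis–Hastings kernels, and a rule which violates it is biased for an open dense set of targets. We also show that an exact rule can beat every non-adaptive schedule by an unbounded factor. With Gaussian proposals and finite memory, however, it gains at most a factor of two in asymptotic variance over a random scan.

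## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm uses its own output to select the next transition kernel, as in Haario et al. (2001) [9]. The feedback can change the limiting distribution even when every kernel preserves the target $\pi$. The general convergence theorems therefore require the adaptation to fade, at least on average. See Roberts and Rosenthal (2007) [13], Atchadé and Fort (2010) [3], and Laitinen and Vihola (2024) [11].

The standard warning is the "one-two" example of Atchadé and Rosenthal (2005) [4] and of [13], which takes a wide proposal after an acceptance and a narrow one after a rejection. Yang (2007) [16, Section 6.1] wrote this algorithm as a homogeneous Markov chain on the product of the state space and the parameter space. That chain is recurrent, but the first marginal of its stationary distribution is not $\pi$. Any fixed rule driven by acceptances and rejections gives such a product chain, so the computation raises a question:

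*For which rules is the marginal equal to $\pi$, whatever $\pi$ may be?*

Further biased rules appear in Neal (2005) [12] and Andrieu and Thoms (2008) [2]. Exact methods without diminishing adaptation are also known, but they use additional structure. They rely on regeneration (Gilks et al. (1998) [7]), independence proposals (Holden et al. (2009) [10]), a modified acceptance probability (Tierney and Mira (1999) [14]), or retracing the path (Neal [12]). We know of no earlier necessary and sufficient condition. The condition found here cannot be read from how often the rule uses each proposal, and it admits rules which react to every acceptance.

Section 2 sets up the product chain. Section 3 states the results and gives examples. Sections 4 and 5 prove sufficiency and necessity, and section 6 studies the efficiency of the exact rules.

## 2 Preliminaries

### 2.1 Accept/Reject Rules

Let the parameter space $\mathcal Y$ be compact metric. A *rule* consists of a compact metric memory space $S$, a continuous map $\gamma:S\to\mathcal Y$, and two Feller Markov kernels $K_0,K_1$ on $S$. At time $n$ the algorithm makes a Metropolis step with parameter $\Gamma_n=\gamma(S_n)$. It sets $B_n=1$ on acceptance and $B_n=0$ on rejection, and then draws $S_{n+1}\sim K_{B_n}(S_n,\cdot)$.

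Let $\mathcal M$ be the Banach space of finite signed measures on $S$. We write measures to the left of operators and functions to the right, so that $\eta v=\int v\,d\eta$. For $c\in C(\mathcal Y)$, let $D(c)$ be multiplication by $c\circ\gamma$. Let $\mathcal A$ be the set of continuous functions $a:\mathcal Y\to(0,1)$, and put

$$K_a=D(a)K_1+D(1-a)K_0,\qquad G(a)=\big(I-D(1-a)K_0\big)^{-1}=\sum_{l\ge0}\big(D(1-a)K_0\big)^l .$$

Thus $K_a$ moves the memory when proposal $\gamma$ is accepted by an independent coin with success probability $a(\gamma)$. The operator $G(a)$ is analytic in $a$ and has norm at most $1/\min a$. It is also defined when $0<a\le1$.

**We assume throughout that $K_{1/2}$ has a unique stationary distribution $\mu$.** This covers sliding windows, exponential moving averages, and constant-step updates of a scale clipped to an interval. We call the rule *finite* if $S$ and $\mathcal Y$ are finite and $K_{1/2}$ is irreducible.

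### 2.2 The Chain On The Product Space

Let $\pi$ be a probability measure on a Polish space $\mathcal X$. An *accept/reject family* for $\pi$ is given by

$$P_\gamma(x,dy)=w_\gamma(x,y)\Lambda(x,dy)+(1-a_\gamma(x))\delta_x(dy),$$

where the first term describes acceptance and the second rejection. We require that:

- the measure $\pi(dx)\Lambda(x,dy)$ is symmetric, and $w$ is almost everywhere symmetric;
- $w(x,y)\in C(\mathcal Y)$ is nonnegative, and $\sup_x\int\|w(x,y)\|\Lambda(x,dy)<\infty$;
- $a(x)=\int w(x,y)\Lambda(x,dy)$ satisfies $0<a(x)\le1$.

Every finite family of Metropolis–Hastings kernels with positive acceptance rates has this form, with $\Lambda$ the sum of their accepted parts.

For *random walk proposals* we take $\mathcal X=\mathbb R^d$ and even, positive probability densities $q_\gamma(x)$, jointly continuous in $(\gamma,x)$. We regard $q(x)$ as an element of $C(\mathcal Y)$ and assume $\kappa=\int\|q(x)\|dx<\infty$. A target is then any probability density $\pi$, the chain lives on $\{\pi>0\}$, and

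$$w(x,y)=q(y-x),\qquad\Lambda(x,dy)=\alpha(x,y)\,dy,\qquad\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}.$$

The pair $Z_n=(X_n,S_n)$ is a Markov chain. Its kernel acts on bounded measurable $F:\mathcal X\to C(S)$ by

$$QF(x)=D(1-a(x))K_0F(x)+\int D(w(x,y))K_1F(y)\,\Lambda(x,dy).$$

We call the rule **exact for $\pi$** if $Q$ has a stationary distribution $\tilde\pi$ with first marginal $\pi$. Write $\tilde\pi(dy,ds)=\pi(dy)h(y)(ds)$, where each $h(y)$ is a probability measure. By symmetry, stationarity means that for $\pi$-almost every $y$,

$$h(y)\big(I-D(1-a(y))K_0\big)=N(y)K_1,\qquad N(y)=\int h(x)D(w(y,x))\,\Lambda(y,dx).\tag{2.1}$$

**Lemma 2.1.** *Consider random walk proposals.*

*(a) Suppose that from some starting point the algorithm is ergodic, or satisfies the weak law of large numbers for all bounded measurable functions. Then the rule is exact for $\pi$.*

*(b) If a finite rule is exact for $\pi$, then $\tilde\pi$ is unique and is equivalent to $\pi\otimes$(counting measure). For each $f\in L^1(\pi)$ and every starting point, $\frac1n\sum_{i=1}^nf(X_i)\to\pi(f)$ almost surely.*

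*Proof.* (a) Let $\rho_n$ be the average of the laws of $Z_1,\dots,Z_n$. Its first marginal tends setwise to $\pi$, so a subsequence of $\rho_n$ converges weakly to some $\tilde\pi$ with marginal $\pi$. A bounded measurable $F:\mathbb R^d\to C(S)$ can be approximated in $L^1(\pi;C(S))$ by bounded continuous ones. Setwise convergence controls the approximation error, so $\rho_n(F)\to\tilde\pi(F)$ along the subsequence. The same holds for $QF$, and $\rho_n(QF-F)\to0$. Hence $\tilde\pi$ is stationary.

(b) We have $0<a(x)<1$ whenever $\pi(x)>0$. Any memory state can be reached from any other along a bit string containing an acceptance, and the last accepted move has a positive density on $\{\pi>0\}$. Hence $Q$ is irreducible with respect to $\pi\otimes$(counting measure). This gives uniqueness, ergodicity of the stationary process, and the stated equivalence. The first acceptance occurs almost surely, and the law of the chain just after it is absolutely continuous with respect to $\tilde\pi$. Birkhoff's theorem finishes the proof. □

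We will use the usual compactness of Young measures. For a $\sigma$-finite measure $\lambda$ on $\mathcal X$, every sequence of measurable maps $h^m$ into the subprobability measures on $S$ has a *weak-\* convergent* subsequence. This means that $\int h^mF\,d\lambda\to\int hF\,d\lambda$ for all $F\in L^1(\lambda;C(S))$.

## 3 The Classification Of The Exact Rules

### 3.1 The main results

A *test* is a finite bit string $b_0b_1\cdots b_l$ with $b_0=1$. To run it, start the memory from some distribution and feed it these bits, so that $S_{i+1}\sim K_{b_i}(S_i,\cdot)$. Attach the parameter $\gamma(S_i)$ to the bit $b_i$. The *report* of the test records:

- the parameter attached to each 1;
- for each maximal run of 0's, the parameters attached to it, with multiplicity but **without their order**.

We call the rule **untrainable** if, for every $a\in\mathcal A$, the kernel $K_a$ has a stationary distribution $\mu_a$ under which every test has the same report distribution as under $\mu$. For a finite rule $\mu_a$ is unique, and the condition says that the report distributions do not depend on $a$.

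For necessity we need the proposals to be distinguishable.

**Condition (H).** For each $n$ there is a dense set of $(y_0,\dots,y_{n-1})\in(\mathbb R^d)^n$ with the following property. If finite signed measures $\nu_i$ on $\mathcal Y$ satisfy $\sum_i\int q_\gamma(x-y_i)\nu_i(d\gamma)=0$ for all $x$, then every $\nu_i$ is zero.

By Lemma 5.1, (H) holds for every finite linearly independent family of proposals, such as Gaussians with distinct covariances. When $d\ge2$ it also holds for $N(0,\gamma^2I)$ with $\gamma$ in a compact subinterval of $(0,\infty)$.

**Theorem 3.1. (Classification Theorem)**

*(i) An untrainable rule is exact for every target and every accept/reject family.*

*(ii) Fix random walk proposals satisfying (H). If a rule is not untrainable, then the targets for which it is exact form a closed nowhere dense subset of the probability densities in $L^1(\mathbb R^d)$.*

In case (ii), Lemma 2.1 shows that ergodicity and the weak law both fail, from every starting point, for an open dense set of targets. The theorem also gives a rigidity statement. Exactness near a single target, for a single family satisfying (H), forces exactness for all targets and all accept/reject families on all state spaces.

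**Corollary 3.2.** *(a) If the memory is only the current parameter ($S=\mathcal Y$ and $\gamma(s)=s$), then the rule is untrainable if and only if $K_0(s,\cdot)=K_1(s,\cdot)$ for $\mu$-almost every $s$.*

*(b) For a finite rule with $m$ memory states, it suffices to check tests of length less than $m^2$. For a fixed number of proposals, untrainability can be decided with a number of arithmetic operations polynomial in $m$.*

Part (a) shows that the one-two rule, and every constant-step update which raises the scale on acceptance and lowers it on rejection, falls under Theorem 3.1(ii). With more memory there are exact rules which do use the bits, and the next theorem describes what they can gain.

**Theorem 3.3. (Efficiency)**

*(i) There is an untrainable rule with four memory states and the following property. For every even $n\ge4$ there are a finite target, three Metropolis kernels and a function $|f|\le2$ such that, with $X_0\sim\pi$, the estimator $\frac1{2n}\sum_{t=1}^{2n}f(X_t)$ has mean squared error $1/n$. Every sequence of the same kernels chosen in advance has mean squared error at least $1/400$.*

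*(ii) Take a finite untrainable rule and random walk proposals with nonnegative Fourier transforms, for example Gaussians. Put $p_\gamma=\mu\{s:\gamma(s)=\gamma\}$ and $\bar P=\sum_\gamma p_\gamma P_\gamma$. Let $f\in L^2(\pi)$ have mean zero, and suppose that $g-Qg=f$ has a solution in $L^2(\tilde\pi)$. Then the asymptotic variances $\sigma^2$ of the adaptive algorithm and $\bar\sigma^2$ of $\bar P$ satisfy*

$$\sigma^2(f)\ge\tfrac12\big(\bar\sigma^2(f)+\pi(f^2)\big).$$

The solution $g$ exists, for example, if $f$ is bounded and $\log\pi$ is bounded on a bounded support, since the irreducibility in Lemma 2.1(b) is then uniform. The relation in (ii) holds with equality between the deterministic and random sweeps of a two-component Gibbs sampler; see Greenwood et al. (1998) [8] and Andrieu (2016) [1].

### 3.2 Some Examples

**Example 1: an exact rule which uses every bit.** Take $\mathcal Y=\mathbb Z_k$ with $k\ge2$, and

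$$\Gamma_{n+1}=\Gamma_{n-1}+B_n\pmod k .$$

This is the reversible update familiar from Feistel ciphers. The memory is $(\Gamma_{n-1},\Gamma_n)$. If it is uniform, then $\Gamma_{n+1}$ is uniform given $(\Gamma_n,B_n)$. So $\mu_a$ is uniform for every $a$, and the rule is untrainable.

In the remaining examples $\mathcal Y=\{1,2\}$.

**Example 2: a biased rule with no preference.** Work in blocks of three steps. Use proposal 1 twice, with outcomes $b,b'$. Then use proposal 1 with probability $(1+b-b')/2$, and proposal 2 otherwise. This is von Neumann's (1951) [15] way of making a fair coin. Under $K_a$ the law of the whole sequence $(\Gamma_n)$ is therefore independent of $a$. However, the test $11$ gives the report $(1,2)$ with probability $(2-a_1)/6$. So Theorem 3.1(ii) applies.

**Example 3: why a test begins with 1.** Sweep through the two proposals repeatedly, and reverse the order after any sweep in which both were rejected. Under $\mu_a$ the order and the position in the sweep are independent and uniform. The only other stored information is whether the current sweep has had an acceptance, and an initial 1 overwrites it. So the rule is untrainable. Nevertheless $P(\Gamma_{n+1}=\Gamma_n)=(1-a_1)(1-a_2)/2$ depends on $a$.

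Examples 2 and 3 show that independence of the law of $(\Gamma_n)$ from $a$ is neither sufficient nor necessary for exactness.

**Example 4: why the report hides the order of rejections.** Work in blocks of five steps, erasing the memory after each block. Steps 1 and 2 use proposal 1. Steps 3 and 4 use the two proposals in uniformly random order. If both are rejected, step 5 repeats the proposal of step 3 when step 1 was accepted, and that of step 4 otherwise. In all other cases step 5 tosses a fair coin.

A test can depend on $a$ only if it starts at step 2 and begins with $100$. The report then hides the order of steps 3 and 4, so the choice at step 5 acts as a fresh fair coin. Hence the rule is untrainable, although an ordered report would reveal $a_1$.

## 4 The Proof Of Sufficiency

### 4.1 An Algebraic Form Of The Condition

Let $\mathcal V$ be the smallest closed subspace of $C(S)$ which contains $\mathbf 1$ and is invariant under all operators $D(c)K_1G(a)$ with $c\in C(\mathcal Y)$ and $a\in\mathcal A$. Since $K_1G(1/2)\mathbf 1=2\cdot\mathbf 1$, it contains every $D(c)\mathbf 1$.

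**Lemma 4.1.** *A rule is untrainable if and only if*

$$\mu D(a)K_1G(a)v=\mu v\qquad\text{for all }a\in\mathcal A,\ v\in\mathcal V.\tag{4.1}$$

*Proof.* Expanding $G(1-tr)$ in powers of $t$ shows that $\mathcal V$ is the closed span of $\mathbf 1$ and the functions

$$D(c_1)K_1\big(D(r_1)K_0\big)^{l_1}\cdots D(c_n)K_1\big(D(r_n)K_0\big)^{l_n}\mathbf 1.\tag{4.2}$$

These are polynomial in the $r_j$, so we may allow all $r_j\in C(\mathcal Y)$.

Run the test $10^{l_1}\cdots10^{l_n}$ from $s$. The value of (4.2) at $s$ is the expectation of a product, which has a factor $c_j$ for the parameter at the $j$th 1 and a factor $r_j$ for each parameter in the following run of 0's. By polarization and the Stone–Weierstrass theorem, these products span a dense subspace of the continuous functions of the report. So two initial distributions give the same report distributions exactly when they agree on $\mathcal V$.

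Put $T_a=D(a)K_1G(a)$. This operator preserves $\mathcal V$, and a measure is stationary for $K_a$ exactly when it is fixed by $T_a$. If the rule is untrainable, then for $v\in\mathcal V$,

$$\mu v=\mu_av=\mu_aT_av=\mu T_av .$$

Conversely, assume (4.1). The positive measures $\mu T_a^n$ agree with $\mu$ on $\mathcal V$, so they are probability measures. Any weak limit point of their Cesàro averages serves as $\mu_a$. □

### 4.2 The Proof Of Theorem 3.1(i)

By continuity, (4.1) and the invariance of $\mathcal V$ extend to $0<a\le1$. Set $h^0(y)=\mu$ and

$$h^{m+1}(y)=\int h^m(x)D(w(y,x))K_1G(a(y))\,\Lambda(y,dx).$$

Suppose that every $h^m(x)$ is a positive measure agreeing with $\mu$ on $\mathcal V$. For $v\in\mathcal V$ we have $D(w(y,x))K_1G(a(y))v\in\mathcal V$, and therefore

$$h^{m+1}(y)v=\mu D(a(y))K_1G(a(y))v=\mu v .$$

By induction, every $h^m(y)$ is a probability measure agreeing with $\mu$ on $\mathcal V$.

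Let $h$ be a weak-\* limit point, with respect to $\pi$, of the Cesàro averages of the $h^m$. Equation (2.1) holds with $h^{m+1}$ on the left and $h^m$ on the right. After integration against a bounded $F:\mathcal X\to C(S)$, both sides are weak-\* continuous; for the right side this follows from symmetry and the bound on $\int\|w\|\,d\Lambda$. Hence $h$ solves (2.1), and the rule is exact. Moreover,

$$h(y)=\mu\ \text{ on }\mathcal V\quad\text{for almost every }y.\tag{4.3}$$

□

### 4.3 The Proof Of Corollary 3.2

(a) Here $\mathcal V=C(S)$, so untrainability means that $\mu K_a=\mu$ for all $a$. Since $K_a=K_{1/2}+D(a-\frac12)(K_1-K_0)$, this is equivalent to $\mu D(c)(K_1-K_0)=0$ for all $c$, which is the stated condition.

(b) Let $k=|\mathcal Y|$. By the Cayley–Hamilton theorem we need only $l_j<m$ in (4.2). The spans obtained with at most $n$ factors increase strictly until they stabilize, so $n<m$ suffices. This bounds the length of the tests.

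We compute a basis of $\mathcal V$ by closing the span of $\mathbf 1$ under the coefficient matrices of the polynomials $D(c)K_1(D(r)K_0)^l$, $l<m$. There are at most $km^k$ of these. By the cofactor formula, $\mu_av-\mu v$ is a ratio of polynomials in $a$ of degree less than $m$. So it suffices to check that it vanishes, for each basis vector $v$, on a grid with $m$ values per coordinate. □

## 5 The Proof Of Necessity

We will construct targets made of finely interleaved layers with very different heights. Each layer is influenced by the higher layers but, in the limit, does not influence them. Differentiating with respect to the volumes of successive layers will then produce the functions which span $\mathcal V$.

### 5.1 Some Technical Results

**Lemma 5.1.** *Condition (H) holds (a) for finitely many linearly independent proposals, and (b) for $N(0,\gamma^2I)$ with $d\ge2$ and $\mathcal Y$ a compact subinterval of $(0,\infty)$.*

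*Proof.* (a) Choose a ball carrying three quarters of the $L^1$ norm of every function in the span of the $q_\gamma$. If its translates by the $y_i$ are disjoint, then $\|\sum_if_i(\cdot-y_i)\|_1\ge\frac12\sum_i\|f_i\|_1$ for all $f_i$ in that span. So for one configuration the functions $\hat q_\gamma(\xi)e^{\mathrm i\xi\cdot y_i}$, indexed by $(\gamma,i)$, are linearly independent. Choose $n|\mathcal Y|$ frequencies at which their values have nonzero determinant. This determinant is real analytic in $(y_i)$, so it is nonzero on a dense set.

(b) Let the $y_i$ be distinct. The Fourier transform of a relation in (H) is

$$\sum_ie^{\mathrm i\xi\cdot y_i}\ell_i(|\xi|)=0,\qquad\ell_i(\rho)=\int e^{-\gamma^2\rho^2/2}\nu_i(d\gamma).$$

Choose orthonormal $u,u'$ with the numbers $u\cdot y_i$ distinct. Fix $\rho>0$, put $\xi=\rho(u'\cos t+u\sin t)$, and continue analytically to $t=\mathrm i\tau$. The exponentials have moduli $\exp(-\rho\,u\cdot y_i\sinh\tau)$, which have distinct growth rates. Hence every $\ell_i(\rho)$ is zero, and $\nu_i=0$ by uniqueness of Laplace transforms. □

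**Lemma 5.2.** *The set of targets for which a rule is exact is closed in $L^1$.*

*Proof.* For bounded measurable $F$,

$$\pi(y)QF(y)=\pi(y)K_0F(y)+\int D(q(x-y))\big[K_1F(x)-K_0F(y)\big]\min\{\pi(x),\pi(y)\}\,dx .$$

So $\pi\mapsto\pi\cdot(QF-F)$ is continuous from $L^1$ to $L^1(\mathbb R^d;C(S))$. Let exact targets $\pi_m$ tend to $\pi$, and let $h$ be a weak-\* limit point of their conditional distributions $h^m$, with $h^m=\mu$ where $\pi_m=0$. The stationarity identities pass to the limit and give $\int\pi\,h(QF-F)\,dy=0$. □

It remains to prove (4.1) under the following assumption, which we make **for the rest of section 5**: the rule is exact on a nonempty open set of targets.

### 5.2 The Layered Targets

For $\zeta=(N,a)\in\mathcal M\times\mathcal A$, put $H(\zeta)=NK_1G(a)$. Call a function *periodic* if it is invariant under $L\mathbb Z^d$ for some positive integer $L$.

A *stack* is a sequence $\theta_1,\dots,\theta_n$, with $n\ge0$, of nonnegative continuous periodic functions such that $\sum_j\|\theta_j\|_\infty<1/(4\kappa)$. Put $\theta_0=1/2$, and consider for $0\le i\le n$ the equations

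$$h_i(y)=H(N_i(y),a_i(y)),\tag{5.1}$$

where

$$N_i(y)=\sum_{j\le i}\int h_j(x)D(q(x-y))\theta_j(x)\,dx,\qquad a_i(y)=\sum_{j\le i}\int q(x-y)\theta_j(x)\,dx .$$

Here $1/2\le a_i\le3/4$. If the $h_j$ are bounded, then $N_i$ is norm continuous, because translation is continuous in $L^1(\mathbb R^d;C(\mathcal Y))$.

The constant $h_0=\mu$ solves (5.1) for $i=0$. For $i\ge1$, given the earlier functions, the right side is a contraction in $h_i$ for the supremum norm, with constant at most $2\kappa\|\theta_i\|_\infty<1/2$. This determines bounded continuous $h_1,\dots,h_n$ uniquely.

We call $\zeta=(N_n,a_n)$ the *field* of the stack. The empty stack has the constant field $\zeta_*=(\mu/2,1/2)$, and $H(\zeta_*)=\mu$.

Suppose that we append a layer $\epsilon\phi$, with $\phi$ nonnegative, continuous and periodic. The new function $h_{n+1}$ is bounded uniformly in small $\epsilon$, so (5.1) gives $h_{n+1}=H(\zeta)+O(\epsilon)$. The new field is therefore

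$$\zeta^\epsilon(y)=\zeta(y)+\epsilon\int\Big(H(\zeta(x))D(q(x-y)),\ q(x-y)\Big)\phi(x)\,dx+O(\epsilon^2).\tag{5.2}$$

**Lemma 5.3.** *The field of every stack satisfies $H(\zeta(y))\mathbf 1=1$ for all $y$.*

*Proof.* By (5.2) with $\phi=1$, we may assume that $\theta_n>0$ everywhere. We must show that $h_n(y)$ has mass one.

**Step 1: the targets.** By our assumption there are a compactly supported density $\pi_*$ and $\delta>0$ such that the rule is exact for $(1-\delta)\pi_*+\delta\sigma$, for every density $\sigma$. Exactness is invariant under translation, so we may replace $\pi_*$ by any translate.

Divide $[-m,m)^d$ into cubes $C$ of side $1/m$. In each choose disjoint subsets of volumes $\int_C\theta_j$, $0\le j\le n$, and let $E_{m,j}$ be the union of the $j$th subsets. Then $1_{E_{m,j}}\to\theta_j$ weak-\* in $L^\infty$. Let $\sigma_m$ be the density proportional to $\sum_jm^{-j}1_{E_{m,j}}$. Mix it as above with a translate of $\pi_*$ supported outside $[-m,m)^d$. The resulting target has a probability-valued solution $h^m$ of (2.1).

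**Step 2: the limit.** Along a subsequence, $1_{E_{m,j}}h^m\to\theta_j\bar h_j$ weak-\*, where the $\bar h_j$ are probability-valued. Define $\bar N_i$ from the $\bar h_j$ as in (5.1).

For $y\in E_{m,i}$ we have $\alpha(y,x)=1$ when $x\in\bigcup_{j\le i}E_{m,j}$, and $\alpha(y,x)\le1/m$ on the rest of the large cube. So on $E_{m,i}$, up to errors which vanish locally uniformly, the quantities $a(y)$ and $N(y)$ in (2.1) are

$$\sum_{j\le i}\int_{E_{m,j}}q(x-y)\,dx\qquad\text{and}\qquad\sum_{j\le i}\int_{E_{m,j}}h^m(x)D(q(x-y))\,dx .$$

For each $y$, the first tends in norm to $a_i(y)$, as one sees by approximating $q$ by simple functions. The second, applied to any $v\in C(S)$, tends to $\bar N_i(y)v$. Both are bounded by $\kappa$ in norm.

Apply (2.1) to $v$, multiply by $1_{E_{m,i}}$ and by a continuous compactly supported function, and integrate. Dominated convergence and weak-\* convergence give

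$$\theta_i\,\bar h_i\big(I-D(1-a_i)K_0\big)=\theta_i\,\bar N_iK_1\quad\text{a.e.},\qquad0\le i\le n.\tag{5.3}$$

**Step 3: identification.** The probability-valued solutions of (5.3) form a convex weak-\* closed set, which is invariant under a common period lattice of the stack. Averaging translates over growing cubes of this lattice and taking a limit point, we may assume that the $\bar h_i$ are periodic.

Now replace $\bar h_i$ by $H(\bar N_i,a_i)$. This changes it only on a null set for $\theta_i\,dy$. The new functions are bounded and continuous, and they solve (5.1) everywhere. Both $\bar h_0$ and $\bar h_n$ are still probability-valued.

Let $M=\frac12K_1G(1/2)$, which is a Markov kernel. By (5.1), the Fourier coefficient $\eta_\xi$ of $\bar h_0$ at frequency $\xi$ is a complex measure satisfying

$$\eta_\xi=\eta_\xi D(\hat q(\xi))M .$$

For $\xi\ne0$ we have $\max_\gamma|\hat q_\gamma(\xi)|<1$, so $\eta_\xi=0$. Thus $\bar h_0$ is a constant probability measure fixed by $M$. It is then stationary for $K_{1/2}$, and so equals $\mu$. Uniqueness in (5.1) gives $\bar h_i=h_i$ for all $i$. In particular $h_n$ has mass one. □

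### 5.3 Differentiating The Layers

Let $F(\zeta_0,\dots,\zeta_{n-1})$ be a smooth real function on $(\mathcal M\times\mathcal A)^n$. For $0\le i<n$ and $c\in C(\mathcal Y)$, define a function of one more variable by

$$(\partial_i^cF)(\zeta_0,\dots,\zeta_n)=d_iF(\zeta_0,\dots,\zeta_{n-1})\big[(H(\zeta_n)D(c),\,c)\big],$$

where $d_i$ is the derivative in $\zeta_i$. Put $F_0(\zeta_0)=H(\zeta_0)\mathbf 1-1$. Let $\mathcal I_n$ be the set of $\mathbf i=(i_1,\dots,i_n)$ with $0\le i_j<j$.

**Lemma 5.4.** *For all $\mathbf i\in\mathcal I_n$ and $c_1,\dots,c_n\in C(\mathcal Y)$,*

$$\Psi_{\mathbf i}(c_1,\dots,c_n):=(\partial_{i_n}^{c_n}\cdots\partial_{i_1}^{c_1}F_0)(\zeta_*,\dots,\zeta_*)=0 .$$

*Proof.* We first show that for the field $\zeta$ of any stack and all $y_0,\dots,y_n$,

$$\sum_{\mathbf i\in\mathcal I_n}\Big(\partial_{i_n}^{q(y_n-y_{i_n})}\cdots\partial_{i_1}^{q(y_1-y_{i_1})}F_0\Big)\big(\zeta(y_0),\dots,\zeta(y_n)\big)=0.\tag{5.4}$$

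For $n=0$ this is Lemma 5.3. Suppose that it holds for $n$, and fix the $y_j$. The left side is then $F(\zeta(y_0),\dots,\zeta(y_n))$ for a smooth $F$ which does not depend on the stack. Apply the identity to $\zeta^\epsilon$ and take the right derivative at $\epsilon=0$. By (5.2),

$$\int\phi(x)\sum_{i\le n}\big(\partial_i^{q(x-y_i)}F\big)\big(\zeta(y_0),\dots,\zeta(y_n),\zeta(x)\big)\,dx=0 .$$

The sum is continuous and integrable in $x$. By linearity it is orthogonal to every continuous periodic function, so its Fourier transform vanishes on a dense set. Hence the sum is zero for all $x$, which is (5.4) for $n+1$.

For the empty stack, (5.4) becomes

$$\sum_{\mathbf i\in\mathcal I_n}\Psi_{\mathbf i}\big(q(y_1-y_{i_1}),\dots,q(y_n-y_{i_n})\big)=0.\tag{5.5}$$

We claim that any bounded multilinear forms satisfying (5.5) for all $y_0,\dots,y_n$ are zero. The point $y_n$ occurs only in the last argument. Fix the other points and group the terms by the value $i$ of $i_n$. As a functional of its last argument, each group is a finite signed measure $\nu_i$ on $\mathcal Y$, and

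$$\sum_i\int q_\gamma(y_n-y_i)\,\nu_i(d\gamma)=0\quad\text{for all }y_n.$$

By (H), each $\nu_i$ vanishes for a dense set of $(y_0,\dots,y_{n-1})$, and by continuity it vanishes for all of them. For fixed $i$ and $c$, the identity $\nu_i(c)=0$ has the form (5.5) with $n-1$ in place of $n$. The claim follows by induction, the case $n=0$ being trivial. □

### 5.4 The Proof Of Theorem 3.1(ii)

Write $\zeta[a]=(\mu D(a),a)$, so that $\zeta[1/2]=\zeta_*$. Fix $c_1,\dots,c_n$, and put

$$F_n=\partial_{n-1}^{c_n}\cdots\partial_0^{c_1}F_0,\qquad\Phi(a_0,\dots,a_n)=F_n(\zeta[a_0],\dots,\zeta[a_n]).$$

Since $H(\zeta_*)=\mu$, differentiating $\Phi$ in $a_i$ in the direction $c$ amounts to applying $\partial_i^c$ and setting the new variable equal to $\zeta_*$. The same holds for repeated derivatives. By Lemma 5.4, $\Phi$ and all its derivatives vanish at $(1/2,\dots,1/2)$. It is analytic on the convex set $\mathcal A^{n+1}$, so it vanishes identically.

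Next we compute $F_n$. At $\zeta=(N,a)$,

$$dH(\zeta)\big[(\eta D(c),c)\big]=\eta D(c)K_1G(a)-H(\zeta)D(c)K_0G(a).$$

Let $a_j$ denote the second component of $\zeta_j$. Induction gives

$$F_n(\zeta_0,\dots,\zeta_n)=H(\zeta_n)v_n-R_n(\zeta_0,\dots,\zeta_{n-1})$$

for some function $R_n$, where

$$v_0=\mathbf 1,\qquad v_j=D(c_j)K_1G(a_{j-1})v_{j-1}.$$

Neither $v_n$ nor $R_n$ depends on $\zeta_n$. Since $\Phi=0$, the number $H(\zeta[a])v_n$ does not depend on $a$. Comparing with $a=1/2$, we obtain

$$\mu D(a)K_1G(a)v_n=\mu v_n .$$

The functions $v_n$ span a dense subspace of $\mathcal V$. So (4.1) holds, and the rule is untrainable by Lemma 4.1.

For any other rule, the set of exact targets therefore has empty interior. It is closed by Lemma 5.2. □

## 6 The Efficiency Of Exact Rules

### 6.1 The Proof Of Theorem 3.3(i)

The construction uses feedback to maintain a direction, in the spirit of the lifted chains of Diaconis et al. (2000) [6].

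Let $\pi$ be uniform on the pairs $(j,e)\in\mathbb Z_n\times\{\pm1\}$. For $u=\pm1$, the kernel $P_u$ proposes the involution

$$(j,e)\mapsto(j+ue(-1)^j,\,e),$$

which is always accepted. The kernel $P_0$ proposes $e\pm2$ with equal probabilities. It therefore flips $e$ with probability $1/2$ and otherwise rejects. Let $\omega$ be one $n$th of a full turn, so that $\omega<6.3/n$, and put $f(j,e)=e+\cos\omega j$. Then $\pi(f)=0$.

The rule stores a sign $u$ and alternates between two phases, starting with the first:

1. Use $P_0$, and flip $u$ if the proposal is accepted.
2. Use $P_u$, and flip $u$ whatever the outcome.

The uniform distribution on the four memory states is stationary for every $K_a$, so the rule is untrainable.

Both phases conserve $ue(-1)^j$. Hence $j$ moves steadily round the cycle, and each of its values occurs twice among $X_1,\dots,X_{2n}$. The values of $e$ are $n$ independent signs, each repeated twice. So the mean squared error is $1/n$.

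Now fix any sequence of kernels in advance; if it is random, condition on it. Divide the times $1,\dots,2n$ into blocks, starting a new block at each use of $P_0$. Let the block lengths be $\ell_i$, and put $W=\sum_i\ell_i^2$. The values $e_i$ of $e$ on the blocks are independent uniform signs, independent of $j_0$. So the time average of $e$ has $L^2$ norm $x=\sqrt W/(2n)$.

Every move of $j$ changes its parity. The total displacement up to time $t$ is therefore $(-1)^{j_0}\sum_ie_id_{i,t}$, with deterministic $|d_{i,t}|\le\ell_i$. Its second moment is at most $W$. Hence the time average of $\cos\omega j$ is within $\omega\sqrt W\le12.6x$ of $\cos\omega j_0$ in $L^2$, and the latter has norm $1/\sqrt2$.

Given the signs $e_i$, each $j_t$ is uniform, so the two time averages are orthogonal. The root mean squared error is thus at least

$$\max\{x,\ 2^{-1/2}-12.6x\}\ge\frac{2^{-1/2}}{13.6}>\frac1{20}.$$

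□

### 6.2 The Proof Of Theorem 3.3(ii)

Start the product chain from $\tilde\pi$. By Lemma 2.1(b), its conditional distribution $h$ is the one satisfying (4.3). Discard any unused proposals, and let $D_\gamma$ be multiplication by the indicator of $\{s:\gamma(s)=\gamma\}$. Since $D_\gamma\mathbf 1\in\mathcal V$, the pair $(X_0,\Gamma_0)$ has law $\pi\otimes p$. We regard $g(y)$ as a vector in $\mathbb R^S$.

**Lemma 6.1.** *After subtracting a constant from $g$, we have $g(y)\in G(a(y))\mathcal V$ for almost every $y$.*

*Proof.* The chain observed just after acceptances has kernel

$$JF(y)=G(a(y))\int D(q(x-y))K_1F(x)\,\alpha(y,x)\,dx .$$

It is irreducible, and its stationary distribution $\nu$ is the law of $Z_1$ given $B_0=1$. As $\nu$ is bounded by a multiple of $\tilde\pi$, we have $g\in L^1(\nu)$.

Let $\mathcal U$ consist of the $\nu$-integrable $F$ with $F(y)\in G(a(y))\mathcal V$ almost everywhere. Then $J\mathcal U\subset\mathcal U$. The Poisson equation reads $(g-Jg)(y)=f(y)G(a(y))\mathbf 1$, so $g-Jg\in\mathcal U$. It follows that

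$$g-J\Big(\frac1m\sum_{i<m}J^ig\Big)\in\mathcal U\quad\text{for every }m.$$

The averages tend to $\nu(g)$ in $L^1(\nu)$. The integral in the definition of $J$ is a bounded map from $L^1(\nu)$ to $L^1(\tilde\pi)$. Along a subsequence, the displayed functions therefore converge almost everywhere to $g-\nu(g)$. So $g-\nu(g)\in\mathcal U$. □

**Lemma 6.2.** *Put $g_\gamma(y)=\mu D_\gamma K_1g(y)/p_\gamma$ and $\mathcal H=\sigma(X_0,\Gamma_0,B_0,X_1)$. Then $E[g(Z_1)\mid\mathcal H]=g_{\Gamma_0}(X_1)$.*

*Proof.* Given $(X_0,\Gamma_0,B_0,X_1)=(x,\gamma,b,y)$, the memory $S_0$ has law $h(x)D_\gamma/p_\gamma$. So the conditional expectation is $h(x)D_\gamma K_bg(y)/p_\gamma$. Write $a=a(y)$, $G=G(a)$ and $g(y)=Gv$ with $v\in\mathcal V$. For $b=1$ the claim follows from (4.3).

For $b=0$ we have $x=y$. The derivative of $G$ in $a_\gamma$ is $G'=-GD_\gamma K_0G$. Differentiating the invariance of $\mathcal V$ shows that $D(c)K_1G'v\in\mathcal V$ for all $c$. Using (2.1), then (4.3), and then the derivative of (4.1), we get

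$$h(y)D_\gamma K_0Gv=-N(y)K_1G'v=-\mu D(a)K_1G'v=\mu D_\gamma K_1Gv .$$

□

We can now finish the proof. Inner products are taken in $L^2(\pi)$. Each $P_\gamma$ is a positive semidefinite operator, as in Baxendale (2005) [5]. Indeed, with $u_t=u1_{\{\pi>t\}}$, the quadratic form of its accepted part is

$$\int_0^\infty\!\!\iint u_t(x)u_t(y)q_\gamma(x-y)\,dx\,dy\,dt\ge0 .$$

Consequently $I-P_\gamma^2\ge I-P_\gamma$.

The martingale decomposition gives $\sigma^2=E[(g(Z_1)-Qg(Z_0))^2]$. The conditional expectation of $Qg(Z_0)$ given $\mathcal H$ depends only on $(X_0,\Gamma_0)$. By Jensen's inequality and Lemma 6.2,

$$\sigma^2\ge E\operatorname{Var}\big(g_{\Gamma_0}(X_1)\mid X_0,\Gamma_0\big)=\sum_\gamma p_\gamma\langle g_\gamma,(I-P_\gamma^2)g_\gamma\rangle\ge\sum_\gamma p_\gamma\langle g_\gamma,(I-P_\gamma)g_\gamma\rangle .$$

For $u\in L^2(\pi)$, stationarity and Lemma 6.2 give

$$\langle u,f\rangle=E\big[u(X_0)(g(Z_0)-g(Z_1))\big]=E\big[(u(X_1)-u(X_0))g(Z_1)\big]=\sum_\gamma p_\gamma\langle u,(I-P_\gamma)g_\gamma\rangle .$$

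The Cauchy–Schwarz inequality now yields

$$\langle u,f\rangle^2\le\sigma^2\,\langle u,(I-\bar P)u\rangle .$$

Let $e_f$ be the spectral measure of $f$ for $\bar P$. Optimizing over $u$, we conclude that

$$\sigma^2\ge\int\frac{e_f(d\lambda)}{1-\lambda}=\frac12\int\Big(\frac{1+\lambda}{1-\lambda}+1\Big)e_f(d\lambda)=\frac12\big(\bar\sigma^2+\pi(f^2)\big).$$

□
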